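# Expanding maximum capacity path under piecewise polynomial costs of fixed degree in $N(\log N)^{O(\log\log N)}$ expected time

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximum capacity path expansion problem asks how to spend a budget on arc capacities so that the widest path between two given nodes becomes as wide as possible. Tayyebi and Deaconu solved it in strongly polynomial time for fixed costs and for linear costs. This paper treats all nondecreasing, left-continuous, piecewise polynomial costs of fixed degree, with finite upper bounds on the capacities. A randomized two-phase algorithm always returns an exact optimum. Its expected number of arithmetic operations is $O(N\log N)+m(\log m)^{O(\log\log m)}$, where $m$ is the number of arcs and $N$ is the number of arcs plus the number of cost pieces. The bound does not depend on the magnitudes of the data. The first phase is a binary search. The second computes shortest paths at the unknown optimal value from a random set of hubs, and recursively repairs the few labels that it cannot certify.

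**Keywords:** capacity expansion; maximum capacity path; parametric search; strongly polynomial algorithm; random sampling

**Mathematics Subject Classification:** 05C85, 68W20, 90C27

## 1. Introduction

The capacity of a path is the smallest capacity of its arcs. A path of maximum capacity between two nodes models, for instance, a connection of largest bandwidth or a route for the heaviest possible vehicle [12]. When the best path is too narrow, one may pay to enlarge some arcs. Finding the best use of a given budget is the *maximum capacity path expansion problem* (MCPEP). It belongs to the bottleneck capacity expansion problems, a family of inverse optimization problems.

One shortest path computation decides whether a prescribed capacity is affordable. This paper asks how much more work is needed to find the largest affordable capacity exactly, when the running time may not depend on the sizes of the numbers. Throughout, the network has $n$ nodes and $m$ arcs.

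### 1.1. Literature review

Yang and Zhang [17] studied budgeted capacity expansion on networks. For general set systems, Zhang, Yang and Lin [19] gave a binary search, and Zhang and Liu [18] gave a strongly polynomial Newton-type method. Burkard, Klinz and Zhang [4] developed an algebraic model for general budget constraints. Li and Zhu [10] considered other path versions.

The starting point of this paper is the work of Tayyebi and Deaconu [15]. They solved MCPEP with fixed costs in $O(m\log n+n\log^2 n)$ time. For linear costs, they reduced it to a minimum ratio path problem and proposed a Secant-Newton algorithm. Their Theorem 4.3 states that this algorithm is strongly polynomial, with a worst-case bound inherited from the discrete Newton method [13, 18]. The accelerated Newton method of Dadush, Koh, Natura and Végh [7] solves linear ratio problems in $O(m\log m)$ iterations, each of which is here a shortest path computation.

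Another approach is Megiddo's parametric search [11], which simulates a parallel algorithm at the unknown optimum. It was applied to ratio cycles by Bringmann, Hansen and Krinninger [3], and by Karczmarz, Nadara and Sokołowski [9]. Combining it with the recent parallel shortest path algorithm of Hair, Li, Li and Zhang [8] solves MCPEP with linear costs in $m^{2/3}n^{1+o(1)}$ time (see Section 4.5).

### 1.2. Our contribution

Suppose that the upper bounds on capacities are finite, and that the costs are nondecreasing, left-continuous and piecewise polynomial of fixed degree. Let $N$ be $m$ plus the total number of pieces. Theorem 4.8 shows that MCPEP can then be solved exactly in an expected number of

$$O(N\log N)+m\,(\log m)^{O(\log\log m)}$$

arithmetic operations. This strengthens Theorem 4.3 of [15] in two ways.

- **Running time.** For linear costs with arbitrary real data, the overhead over linear time is $2^{O((\log\log m)^2)}$. This grows more slowly than $2^{(\log m)^{\varepsilon}}$ for every $\varepsilon>0$.
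- **Costs.** The same bound holds for weighted $\ell_p$ budgets with a fixed positive integer $p$, and for a fixed charge plus a polynomial cost of fixed degree. Neither convexity nor concavity is required. In these cases the problem is in general no longer a ratio problem.

The algorithm is randomized, but only its running time depends on the random choices.

Several tools are borrowed. The first phase is that of [15]. Batched comparisons are due to Megiddo [11]. Lemma 4.4 is Chan's random-order argument [5], and Lemma 4.7 is a sampling argument in the manner of Clarkson [6]. Random hubs go back to Ullman and Yannakakis [16], and hierarchies of strong components to Tarjan [14]. Bernstein coefficients are a standard tool for sign determination [1].

The new ingredients are a sequence of $O(\log^2 m)$ stages, in which distances between hubs certify almost all distances from and to hubs, and a recursion of depth $O(\log\log m)$ for the remaining distances.

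Section 2 defines the problem. Section 3 gives the first phase, which already solves the case of piecewise constant costs. Section 4 develops the second phase and compares the result with earlier bounds. Section 5 concludes.

## 2. Problem statement

Let $G(V,A,\mathbf c)$ be a connected directed network with an origin $s$, a destination $t\ne s$, and at least one $st$-path. Each arc $e$ has a capacity $c_e$, a finite upper bound $c_e^u\ge c_e$, and a cost function $b_e$. Given a budget $B\ge0$, MCPEP is to choose an $st$-path $P$ and increments $y_e$ that solve

$$\max\ \min_{e\in P}(c_e+y_e)\qquad\text{s.t.}\qquad\sum_{e\in A}b_e(y_e)\le B,\qquad 0\le y_e\le c^u_e-c_e\quad\forall e\in A.\tag{2.1}$$

**Assumption 1.** *An integer $d\ge 0$ is fixed. Each $b_e$ is nondecreasing and $b_e(0)=0$. It is given by a partition of $(0,c_e^u-c_e]$ into finitely many intervals of the form $(y',y'']$, called pieces, and a polynomial of degree at most $d$ on each piece.*

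Fixed costs and linear costs have one piece per arc, with $d=0$ and $d=1$ respectively. Hidden constants may depend on $d$. An arithmetic operation, a comparison, or the choice of a uniformly random index takes unit time. For $d\ge2$ the optimal value may be irrational, and it is returned as a specified root of an explicit polynomial.

As in [15], define

$$w_e(z)=\begin{cases}0& z\le c_e,\\ b_e(z-c_e)& c_e<z\le c_e^u,\\ +\infty& z>c_e^u,\end{cases}$$

and let $b(z)$ be the length of a shortest $st$-path for the lengths $w_e(z)$.

**Lemma 2.1.** *Problem (2.1) has an optimal value $z^*$, and $z\le z^*$ if and only if $b(z)\le B$. A shortest path for the lengths $w_e(z^*)$ is optimal, with $y_e=\max\{0,z^*-c_e\}$ on its arcs and $y_e=0$ elsewhere.*

*Proof.* Since the costs are nondecreasing, the cheapest way to give a path $P$ capacity at least $z$ costs $\sum_{e\in P}w_e(z)$. So capacity $z$ is attainable exactly when $b(z)\le B$. The function $b$ is a minimum of finitely many nondecreasing left-continuous functions, and hence has both properties. It is $0$ for small $z$ and $+\infty$ for large $z$. Thus $\{z:b(z)\le B\}=(-\infty,z^*]$ for some $z^*$. □

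Deciding in this way whether $z\le z^*$ is called a *test* of $z$.

## 3. Piecewise constant costs

Let $Z$ consist of all numbers $c_e$ and all numbers $c_e+y''$, where $y''$ is the right end of a piece of $b_e$. Algorithm 1 locates $z^*$ among them.

> **Algorithm 1** (first phase)
>
> 1. Sort the distinct elements of $Z$ as $z_1<z_2<\cdots$.
> 2. By binary search, find the largest index $l$ with $b(z_l)\le B$.
> 3. If $z_l=\max Z$, return $z^*=z_l$. Otherwise return $[z_l,z_{l+1})$.

**Lemma 3.1.** *Algorithm 1 takes $O(N\log N+m\log^2m)$ time. It returns $z^*$ or an interval $[z_l,z_{l+1})$ containing $z^*$. In the latter case, each $w_e$ is a polynomial or identically $+\infty$ on $(z_l,z_{l+1}]$. If $d=0$, then $z^*=z_l$.*

*Proof.* We have $b(z_1)=0$, and $b(z)=+\infty$ for $z>\max Z$. The claims about the output therefore follow from Lemma 2.1 and the definition of $Z$. If $d=0$, then $b(z)=b(z_{l+1})>B$ on $(z_l,z_{l+1}]$.

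There are $O(\log N)$ tests, each taking $O(N+m\log m)$ time. The stated bound follows by considering $N\le m^2$ and $N>m^2$ separately. □

Suppose that an interval is returned. Delete the arcs that are infinite on $(z_l,z_{l+1}]$. Replace each node by a directed path of zero-length arcs. This path has one node for each entering arc, then a central node, and then one node for each leaving arc. Attach the original arcs accordingly, and identify $s$ and $t$ with their central nodes.

The resulting graph $H$ has $M\le n+2m=O(m)$ nodes and no loops, and each node meets at most three arcs. Its arc lengths are polynomials $\ell_e$ that are nonnegative on $(z_l,z_{l+1}]$, and its $st$-distance on that interval is $b(z)$. Put $L=\log_2M$. A test inside the interval takes $O(ML)$ time.

## 4. Piecewise polynomial costs

The second phase computes the distances in $H$, as polynomials, immediately to the right of $z^*$. It solves a sequence of shortest path problems that allow more and more paths. Each problem is solved from and to a random set of hubs. The solutions of earlier problems determine the next distances between hubs, and this makes almost all of the next distances from and to hubs easy to certify. The remaining ones form much smaller problems.

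We first describe the method as if roots of polynomials of degree at most $d$ were available at unit cost. The proof of Theorem 4.8 removes this convention.

### 4.1. Comparisons at the unknown optimum

Let $\mathcal P$ be the space of real polynomials of degree at most $d$. Write $f\preceq g$ if $f\le g$ on $(z^*,z^*+\varepsilon)$ for some $\varepsilon>0$. This is a total order compatible with addition. We add $\infty$ as its largest element. Minima of polynomials always refer to this order. Note that $\ell_e\succeq0$.

The algorithm maintains one global *bracket* $[z_L,z_R]$ with $z_L\le z^*<z_R$. The bracket starts as $[z_l,z_{l+1}]$ and only shrinks.

The *critical points* of $f\in\mathcal P$ are the real roots of the nonzero polynomials among $f,f',\dots,f^{(d)}$. A finite set $\Delta\subset\mathcal P$ is *stable* if none of its members has a critical point in $(z_L,z_R)$. Let $\operatorname{lo}(\Delta)$ be its largest critical point not exceeding $z^*$, and $\operatorname{hi}(\Delta)$ its smallest critical point exceeding $z^*$. If these do not exist, use $-\infty$ and $+\infty$ respectively. Then

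$$\Delta\text{ is stable}\iff \operatorname{lo}(\Delta)\le z_L\ \text{ and }\ z_R\le\operatorname{hi}(\Delta).\tag{4.1}$$

A stable set stays stable, and checking stability needs no test.

**Lemma 4.1.** *Any $r\ge 2$ polynomials can be made stable with $O(\log r)$ tests. The minima of several lists of total length $r$ can be found with $O(\log^2r)$ tests. Both take $O(r\log r)$ further operations.*

*Proof.* Sort the critical points inside the bracket and locate $z^*$ among them by binary search. If $f-g$ is stable, its sign at the midpoint of the bracket decides the order of $f$ and $g$. To find minima, run knockout tournaments in all lists simultaneously, and make the differences in each round stable together. □

For the current bracket, define linear functionals $\varphi_0,\dots,\varphi_d$ on $\mathcal P$ by the Bernstein expansion

$$f\big(z_L+\theta(z_R-z_L)\big)=\sum_{k=0}^d\varphi_k(f)\binom dk\theta^k(1-\theta)^{d-k}.$$

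Set $\varphi_k(\infty)=\infty$.

**Lemma 4.2.** *If $\varphi_k(f)\ge0$ for all $k$, then $f\succeq0$. The converse holds when $f$ is stable.*

*Proof.* The first claim follows from the expansion. For the second, we show by induction on $d$ that all coefficients of a stable polynomial have, weakly, the sign that it has on $(z_L,z_R)$. This is clear for $d=0$.

For $d\ge1$, the derivative $f'$ is stable. Its Bernstein coefficients of degree $d-1$ are $d(\varphi_{k+1}(f)-\varphi_k(f))/(z_R-z_L)$. By induction, the sequence $\varphi_k(f)$ is monotone. Hence it lies between $\varphi_0(f)=f(z_L)$ and $\varphi_d(f)=f(z_R)$, which both have the required sign. □

At the start of the second phase, sort the arcs of $H$ so that $\ell_{e_1}\preceq\ell_{e_2}\preceq\cdots$. To do so, apply Lemma 4.1 to each of the $O(L^2)$ layers of Batcher's sorting network [2]. Then make $\ell_{e_1}$ and all consecutive differences stable. This takes $O(ML^4)$ time. From then on,

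$$0\le\varphi_k(\ell_{e_1})\le\varphi_k(\ell_{e_2})\le\cdots\qquad(k=0,\dots,d).\tag{4.2}$$

### 4.2. Settled nodes and residual instances

An *instance* $\mathcal I=(W,F,\sigma)$ consists of a subgraph $(W,F)$ of $H$ or of its reverse, and a *start cost* $\sigma_v\in\mathcal P\cup\{\infty\}$ for each node. Arcs keep their lengths and their sorted order.

A *route* to $v$ is a path $P$, possibly without arcs, from a node $u$ with finite start cost to $v$. Its cost is $\sigma_u+\ell(P)$. The *label* $D(v)$ is the minimum cost of a route to $v$, or $\infty$ if there is none. Allowing walks does not change the labels. The *certificate* of the instance is

$$\Gamma(\mathcal I)=\{\sigma_v-D(v):\sigma_v\ne\infty\}\cup\{D(u)+\ell_{uv}-D(v):(u,v)\in F,\ D(u)\neq\infty\}.$$

All its members are $\succeq0$.

Let $D_k(v)$ be the minimum of $\varphi_k$ over the costs of all routes to $v$. Thus $D_k(v)\le\varphi_k(D(v))$. Call $v$ *settled* if equality holds for every $k$. Nodes without a route are settled.

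**Lemma 4.3.**

1) *The settled nodes and their labels can be found in $O(|W|L)$ time without tests.*
2) *If $\Gamma(\mathcal I)$ is stable, then every node is settled.*

*Proof.* By (4.2), Dijkstra's algorithm computes each $D_k$. Call a route to $v$ *tight* if it attains $D_k(v)$ for all $k$. If $v$ is settled, a route of cost $D(v)$ is tight. Conversely, by Lemma 4.2 a tight route costs no more than any other route to $v$. So its cost is $D(v)$, and $v$ is settled.

A route is tight exactly when, for all $k$, its first node $u$ satisfies $\varphi_k(\sigma_u)=D_k(u)$ and its arcs $(x,y)$ satisfy $D_k(x)+\varphi_k(\ell_{xy})=D_k(y)$. One graph search therefore proves part 1.

For part 2, Lemma 4.2 shows that $\varphi_k$ is nonnegative on $\Gamma(\mathcal I)$. Summing these inequalities along any route to $v$ gives $D_k(v)\ge\varphi_k(D(v))$. □

We call the computation in part 1 *screening*. After screening, the *residual instance* is the subgraph induced by the unsettled nodes, with start costs

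$$\sigma'_v=\min\big(\{\sigma_v\}\cup\{D(u)+\ell_{uv}:(u,v)\in F,\ u\text{ settled}\}\big).$$

Its labels are the missing labels of $\mathcal I$. Indeed, each of its routes extends to a walk of equal cost in $\mathcal I$. Conversely, take an optimal route to an unsettled node. Its longest final segment of unsettled nodes is a residual route of no greater cost.

Many residual instances will arise at once, but few of them need a recursive call.

**Lemma 4.4.** *Suppose that a procedure Solve returns the labels of an instance and leaves its certificate stable. Then the labels of $r$ given instances can be found by screening each once, checking stability, and making at most $2(1+\ln r)$ calls of Solve in expectation.*

*Proof.* Process the instances in uniformly random order, and screen the current one. If all its nodes are settled and its certificate is stable, continue. Otherwise call Solve. By Lemma 4.3, a call occurs only if the certificate is unstable.

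All earlier certificates are stable at that moment. By (4.1), the current certificate must therefore have a strictly larger value of $\operatorname{lo}$, or a strictly smaller value of $\operatorname{hi}$, than all earlier ones. At position $i$ this has probability at most $2/i$. □

### 4.3. A short sequence of stages

Fix an instance $\mathcal I=(W,F,\sigma)$ with $\nu\ge1$ nodes, and put $g=\lceil\log_2\nu\rceil$.

We first describe how to split a set $C\subseteq W$ with $|C|\ge2$. Insert the arcs with both ends in $C$ one at a time, in sorted order.

- If a strong component with more than $|C|/2$ nodes appears, stop. Let $K$ be this component, $\lambda_C$ the length of the arc just inserted, and $E_C$ the set of arcs inserted before it.
- If this never happens, let $K=C$ and $\lambda_C=\infty$, and let $E_C$ contain all arcs inside $C$.

In both cases, the arcs of $E_C$ inside $K$ form a graph on $K$ whose strong components have at most $|C|/2$ nodes. Order these components topologically. Let $K_1$ be the union of the longest initial segment with at most $|C|/2$ nodes, $K_2$ the next component, and $K_3$ the rest. Put $K_0=C\setminus K$. Each of $K_0,\dots,K_3$ has at most $|C|/2$ nodes. For a singleton $C$, put $K=K_1=C$ and $\lambda_C=\infty$, and let the other sets be empty.

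Let $\Pi_0=\{W\}$, and obtain $\Pi_{r+1}$ by splitting every part of $\Pi_r$. Then $\Pi_g$ consists of singletons. Let $F_r$ be the set of arcs with both ends in one part of $\Pi_r$, so that $F_g=\emptyset$ and $F_0=F$. Using binary search for each stopping arc, all partitions are built in $O(\nu L^2)$ time without tests.

A *stage* $j$ consists of an arc set $A_j\subseteq F$ and two *caps* $R_j^+(v),R_j^-(v)\succeq0$ for every node $v$. It defines two families of instances on $W$:

- $\mathrm{Out}_j(p)$ has the arcs $A_j$, start cost $0$ at $p$, and start cost $R_j^+(p)$ elsewhere.
- $\mathrm{In}_j(q)$ has the reversed arcs of $A_j$, start cost $0$ at $q$, and start cost $R_j^-(q)$ elsewhere.

If $\operatorname{dist}_j$ denotes distance in $(W,A_j)$, their labels are

$$D^+_{j,p}(x)=\min\{R_j^+(p),\operatorname{dist}_j(p,x)\},\qquad D^-_{j,q}(x)=\min\{R_j^-(q),\operatorname{dist}_j(x,q)\}.$$

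A node is *visible* in such an instance if the distance in this formula is finite and does not exceed the cap. The root $p$ or $q$ is always visible. Given the labels, the visible nodes are those reached from the root along arcs $(x,y)$ of the instance with $D(x)+\ell_{xy}=D(y)$.

Stage $0$ has no arcs and infinite caps. For $r=g-1,\dots,0$, append the round of stages shown in Table 1. A round starts from the arc set $F_{r+1}$ and treats all parts $C\in\Pi_r$ simultaneously. The caps of $v$ refer to the part containing $v$. The symbol $\delta(v)$ denotes the minimum distance from $v$ to a node of $K$ in the stage of type III of that round. Each stage $j\ge1$ is assigned two earlier stages $j'$ and $j''$.

**Table 1.** The stages of one round.

| Type | Arcs added | $R_j^+(v)$ | $R_j^-(v)$ | $j'$ | $j''$ |
|---|---|---|---|---|---|
| I | from $K_1$ to $K_2$ | $\infty$ | $\infty$ | $j-1$ | $j-1$ |
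| II | from $K_1\cup K_2$ to $K_3$ | $\infty$ | $\infty$ | $j-1$ | $j-1$ |
| III | from $K_0$ to $K$ | $\infty$ | $\infty$ | $j-1$ | $j-1$ |
| IV$_0$ | the rest of $F_r$ | $\lambda_C$ | $\lambda_C$ | $j-1$ | $j-1$ |
| IV$_i$, $1\le i\le g$ | none | $2^i\lambda_C$ | $2^i\lambda_C$ | $j-1$ | $j-1$ |
| V | none | $\delta(v)+2^g\lambda_C$ | $0$ | III | IV$_g$ |
| VI | none | $\infty$ | $\infty$ | V | III |

The last stage has index $J=g(g+6)$, arc set $F$, and infinite caps.

For $j\ge1$ and $p,q\in W$, let $\mathcal C_j(p,q)$ be the list of all polynomials

$$D^+_{j',p}(x)+\ell_{xy}+D^-_{j'',q}(y),$$

where $x$ is visible in $\mathrm{Out}_{j'}(p)$, $y$ is visible in $\mathrm{In}_{j''}(q)$, and either $(x,y)\in A_j$ or $x=y$. In the latter case, $\ell_{xx}=0$. The list has $O(\nu)$ entries. Since the arc sets increase, each entry is the length of a walk from $p$ to $q$ in $A_j$.

Let $\Theta_j(p,q)=\Gamma(\mathrm{Out}_{j'}(p))\cup\Gamma(\mathrm{In}_{j''}(q))$. For type V, also include $D^+_{j',p}(x)-\delta(p)$ for every $x\in K$ with a finite label, where $K$ belongs to the part containing $p$.

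The next lemma shows that the list accounts for every path below the cap.

**Lemma 4.5.** *Suppose that $\Theta_j(p,q)$ is stable, and let $\varphi$ be one of the $\varphi_k$. Let $P$ be a path from $p$ to $q$ in $A_j$ with*

$$\varphi(\ell(P))<\max\{\varphi(R_j^+(p)),\varphi(R_j^-(q))\}.$$

*Then some $f\in\mathcal C_j(p,q)$ satisfies $\varphi(f)\le\varphi(\ell(P))$.*

*Proof.* Write $\|Q\|=\varphi(\ell(Q))$ for a path $Q$. The path $P$ lies in one part $C$ of the current partition $\Pi_r$. We cut it into a prefix $P'$ from $p$ to $x$ in $A_{j'}$ and a suffix $P''$ from $y$ to $q$ in $A_{j''}$, where $x=y$ or $(x,y)$ is an arc of $P$. Lemma 4.3(2) then gives

$$\varphi(D^+_{j',p}(x))\le\|P'\|,\qquad\varphi(D^-_{j'',q}(y))\le\|P''\|.$$

So it suffices to choose the cut with $x$ and $y$ visible. If $\|P'\|<\varphi(R^+_{j'}(p))$, then the label of $x$ differs from the cap, and hence $x$ is visible. This always applies when the cap is infinite. The same holds for $y$.

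*Types I, II and III.* Arcs of $A_j$ between different sets go forward in the order $K_0,K_1,K_2,K_3$. The added arcs all cross one cut of this order, so $P$ uses at most one of them. Cut at that arc, or take $x=y=q$ if there is none. The caps of stage $j-1$ are infinite.

*Type IV$_0$.* Stage $j-1$ has infinite caps and contains every arc of $E_C$ except those from $K$ to $K_0$. If $\lambda_C=\infty$, it therefore contains $P$, and we take $x=y=q$.

Otherwise $\|P\|<\varphi(\lambda_C)$, so (4.2) shows that $P$ uses only arcs of $E_C$. Such a path cannot leave $K$ and return, because $K$ is a strong component of a graph containing $E_C$. Thus $P$ uses at most one added arc, and we cut as before.

*Type IV$_i$ with $i\ge1$.* Put $\rho=\varphi(2^{i-1}\lambda_C)$. Then $0\le\|P\|<2\rho$, so $\rho>0$. Let $P'$ be the longest prefix with $\|P'\|<\rho$. If it ends at $q$, take $x=y=q$. Otherwise let $(x,y)$ be the next arc, so that $\|P''\|<\rho$.

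*Type V.* If $P$ avoids $K$, it lies in $K_0$ and hence in stage III. Take $x=y=q$.

Otherwise let $x=y$ be its first node in $K$. Then $P'$ lies in stage III, and $\delta(p)$ is finite. The extra members of $\Theta_j(p,q)$ and Lemma 4.2 give

$$\|P'\|\ge\varphi(D^+_{j',p}(x))\ge\varphi(\delta(p)).$$

Since $R_j^-(q)=0$, the hypothesis reads $\|P\|<\varphi(\delta(p))+\varphi(2^g\lambda_C)$. Hence $\|P''\|<\varphi(2^g\lambda_C)$, and $y$ is visible.

*Type VI.* If $P$ avoids $K$, take $x=y=p$. Otherwise let $x$ be its last node in $K$, and let $y$ be the next node, with $y=x$ if $x=q$. In both cases $P''$ lies in stage III, whose caps are infinite.

It remains to show that $x$ is visible in stage V when $x\in K$. This is clear if $\lambda_C=\infty$. Otherwise $K$ is strongly connected by arcs of length $\preceq\lambda_C$. Moreover, $\delta(p)$ is finite because $P$ reaches $K$. Therefore

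$$\operatorname{dist}_{j'}(p,x)\preceq\delta(p)+(\nu-1)\lambda_C\preceq R^+_{j'}(p).\qquad\square$$

The *tasks* of $\mathcal I$ are the instances $\mathrm{Out}_j(p)$ and $\mathrm{In}_j(p)$ with $1\le j\le J$ and $p\in W$, together with $\mathcal I$ itself. There are $\tau=2J\nu+1$ tasks. Table 2 assigns a list and a set $\Theta$ to each task $\mathcal T$ and node $v$. Infinite entries of the lists are discarded.

**Table 2.** The data attached to a task and a node $v$.

| Task $\mathcal T$ | List | Set $\Theta$ |
|---|---|---|
| $\mathrm{Out}_j(p)$ | $\mathcal C_j(p,v)$ and $R_j^+(p)$ | $\Theta_j(p,v)$ |
| $\mathrm{In}_j(q)$ | $\mathcal C_j(v,q)$ and $R_j^-(q)$ | $\Theta_j(v,q)$ |
| $\mathcal I$ | $\sigma_u+D^-_{J,v}(u)$ for $u\in W$ | $\Gamma(\mathrm{In}_J(v))$ |

Let $\Delta(\mathcal T,v)$ consist of $\Theta$ and all differences $f-f_0$, where $f$ is in the list and $f_0$ is the minimum of the list. This set has $O(\nu)$ members. It is determined by $\mathcal I$, the sorted arc order and $z^*$. In particular, it does not depend on the bracket or on the hubs chosen below.

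**Lemma 4.6.** *If $\Delta(\mathcal T,v)$ is stable, then $v$ is settled in $\mathcal T$.*

*Proof.* Let $D$ and $D_k$ refer to $\mathcal T$. We may assume that $v$ has a route. We claim that for each $k$ some entry $f$ of the list satisfies $\varphi_k(f)\le D_k(v)$.

For $\mathcal T=\mathrm{Out}_j(p)$, the cap is such an entry unless $D_k(v)<\varphi_k(R_j^+(p))$. In that case a route attaining $D_k(v)$ starts at $p$, and Lemma 4.5 supplies the entry. The argument for $\mathrm{In}_j(q)$ is the same. For $\mathcal T=\mathcal I$, suppose that a route attaining $D_k(v)$ starts at $u$. Lemma 4.3(2), applied to $\mathrm{In}_J(v)$, shows that $\sigma_u+D^-_{J,v}(u)$ is a suitable entry.

The differences $f-f_0$ are stable and $\succeq 0$. By the claim and Lemma 4.2,

$$\varphi_k(f_0)\le D_k(v)\le\varphi_k(D(v))\qquad\text{for all }k.$$

Thus $f_0\preceq D(v)$. Every entry is the cap or the cost of a walk to $v$, so $f_0\succeq D(v)$ as well. Hence $f_0=D(v)$, and equality holds throughout. □

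### 4.4. The algorithm

For an instance with $\nu$ nodes, set

$$\nu'=\frac{\nu}{2}\sqrt{\frac{\nu}{M}},\qquad h=\left\lceil4\sqrt{\frac M\nu}\,\ln(4\tau)\right\rceil.\tag{4.3}$$

Here $M$ is the number of nodes of $H$ at every level of the recursion. Smaller instances therefore receive more hubs and shrink faster.

> **Algorithm 2** (Solve)
>
> **Input:** An instance $\mathcal I=(W,F,\sigma)$.
> **Output:** Its labels, with $\Gamma(\mathcal I)$ stable.
>
> 1. Build the partitions $\Pi_0,\dots,\Pi_g$.
> 2. Draw $h$ nodes of $W$ independently and uniformly. Let $S$ be the set of these *hubs*.
> 3. For $j=1,\dots,J+1$, do the following. For $j\le J$, the *active* tasks are $\mathrm{Out}_j(p)$ and $\mathrm{In}_j(p)$ with $p\in S$. For $j=J+1$, only $\mathcal I$ is active.
>    - (a) Compute $\Delta(\mathcal T,v)$ for all active $\mathcal T$ and all $v\in S$, and make their union stable.
>    - (b) Screen all active tasks. If one of them has more than $\nu'$ unsettled nodes, go back to Step 2.
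>    - (c) Form the nonempty residual instances. Find their labels by Lemma 4.4, calling Solve recursively.
> 4. Make $\Gamma(\mathcal I)$ stable and return the labels.

Step 3(a) and the caps of the active tasks need only the labels of earlier-stage instances rooted at hubs. These are trivial for stage $0$ and have already been computed for the other stages. The labels produced by Steps 3(b) and 3(c) are correct for every choice of hubs.

Call one execution of Steps 2 and 3 an *attempt*.

**Lemma 4.7.** *Whatever happened before it, an attempt is abandoned with probability at most $1/2$.*

*Proof.* Let $\kappa=\lfloor\nu'/2\rfloor+1\le\nu$. For each task $\mathcal T$, active or not, fix a set of $\kappa$ nodes $v$ with the largest values of $\operatorname{lo}(\Delta(\mathcal T,v))$. Also fix a set of $\kappa$ nodes with the smallest values of $\operatorname{hi}(\Delta(\mathcal T,v))$. These $2\tau$ sets do not depend on $S$. Each is missed by $S$ with probability at most

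$$e^{-h\kappa/\nu}\le e^{-h\nu'/(2\nu)}\le\frac1{4\tau}.$$

So $S$ meets all of them with probability at least $1/2$.

Suppose that it does, and consider an active task after Step 3(a). By (4.1), at most $\kappa-1$ nodes have $\operatorname{lo}(\Delta(\mathcal T,v))>z_L$, and at most $\kappa-1$ have $\operatorname{hi}(\Delta(\mathcal T,v))<z_R$. All other nodes are settled by Lemma 4.6. Since $2(\kappa-1)\le\nu'$, the attempt is not abandoned. □

Algorithm 3 combines the two phases.

> **Algorithm 3** (solving problem (2.1))
>
> **Phase I.** Run Algorithm 1. If it returns $z^*$, skip Phase II.
>
> **Phase II.**
> 1. Build $H$, sort its arcs, and establish (4.2).
> 2. Call Solve on $H$, with start cost $0$ at $s$ and $\infty$ elsewhere.
> 3. If $D(t)\neq\infty$, make $D(t)-B$ stable.
> 4. Set $z^*=z_L$.
>
> **Output:** $z^*$ and the solution described in Lemma 2.1.

**Theorem 4.8.** *Under Assumption 1, Algorithm 3 returns an exact optimal solution of problem (2.1). Its expected number of operations is*

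$$O(N\log N)+m\,(\log m)^{O(\log\log m)}.$$

*It needs no root extraction. For rational input, all numbers that it stores have length polynomial in the input length.*

*Proof.* **Correctness.** After the call of Solve, the certificate is stable, so its members are nonnegative on $(z_L,z_R)$. Summing them along $st$-paths shows that $b$ agrees with $D(t)$ on this interval.

If $D(t)=\infty$, then $b>B$ on $(z_L,z_R)$. Otherwise $D(t)-B$ is positive just to the right of $z^*$, by Lemma 2.1. Once it is stable, it is positive on all of $(z_L,z_R)$. In both cases $z^*\notin(z_L,z_R)$, and hence $z^*=z_L$.

**Depth of the recursion.** A call on $\nu$ nodes makes calls only on at most $\nu'$ nodes, and $M/\nu'=2(M/\nu)^{3/2}$. By induction, a call at depth $i$ on $\nu_i$ nodes satisfies

$$\log_2(M/\nu_i)\ge2\big((3/2)^i-1\big).$$

Since $\nu_i\ge1$, the depth is at most $i_0=\lfloor\log_{3/2}(1+L/2)\rfloor$.

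**Cost of an attempt.** Step 3 has $O(L^2)$ iterations. By (4.3), each handles $O(h^2\nu)=O(ML^2)$ polynomials. Lemmas 4.1 and 4.3 show that an iteration needs $O(L^2)$ tests and $O(ML^3)$ other operations, apart from recursive calls. A test costs $O(ML)$, so an attempt costs $O(ML^5)$. Steps 1 and 4 are within this bound.

Each iteration has at most $2h$ residual instances. By Lemma 4.4, an attempt therefore makes $O(L^3)$ recursive calls in expectation.

**Total cost.** Let $T_i$ be the supremum of the expected cost of a call at depth $i$, over all possible instances and brackets. Each call uses fresh random choices, so this bound applies conditionally on everything before the call. By Lemma 4.7, a call makes at most two attempts in expectation. Thus, for a constant $\gamma\ge2$,

$$T_i\le\gamma ML^5+\gamma L^3\,T_{i+1},\qquad T_{i_0+1}=0.$$

It follows that $T_0=O\big(ML^5(\gamma L^3)^{i_0}\big)=M L^{O(\log L)}$. Adding Phase I and the initial sorting, and using $M=O(m)$, gives the stated bound.

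**Arithmetic.** Store each critical point as a polynomial together with the index of one of its real roots. In Dijkstra's algorithm, store each key as the polynomial $f$ whose value $f(z)$ or $\varphi_k(f)$ it represents. Note that $\varphi_k(f)$ is a fixed polynomial expression in $z_L$, $z_R$ and the coefficients of $f$.

Every comparison, and every count of real roots, is then a first-order statement over the reals about a bounded number of stored coefficients. These statements come from a finite list that depends only on $d$. By the Tarski–Seidenberg theorem [1], each is equivalent to a Boolean combination of sign conditions on fixed integer polynomials in those coefficients. So each is decided by $O(1)$ arithmetic operations and comparisons.

Finally, a finite cap is a sum of at most $3M$ arc lengths, counted with multiplicity. Passing to a residual instance adds at most $M$ arc lengths to a start cost. Hence every polynomial formed in Phase II is an integer combination of the $\ell_e$ and $B$ with multipliers polynomial in $M$, or a derivative of such a combination. This proves the claim on the length of the numbers. □

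**Corollary 4.9.** *With finite upper bounds and positive weights $\omega_e$, MCPEP is solved exactly in $m(\log m)^{O(\log\log m)}$ expected operations under each of the following constraints:*

1) *the linear budget $\sum_e \omega_ey_e\le B$;*
2) *the budget $(\sum_e\omega_ey_e^p)^{1/p}\le B$, for a fixed positive integer $p$;*
3) *the budget $\sum_{e:y_e>0}(\bar\omega_e+\omega_ey_e^p)\le B$, for a fixed positive integer $p$ and fixed charges $\bar\omega_e\ge0$.*

*Proof.* In case 2, raise both sides to the power $p$. In every case Assumption 1 holds with at most one piece per arc, so $N\le2m$. □

For linear costs, infinite upper bounds can also be allowed. They may be replaced by $\max_e c_e+B/\min_e\omega_e$, because no arc can be raised beyond this value within the budget.

### 4.5. Theoretical comparison

Table 3 lists strongly polynomial bounds for networks without parallel arcs and with $O(1)$ cost pieces per arc.

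For its third row, we use the shortest path algorithm of [8]. For any $1\le k\le n$, it has work $n^{1+o(1)}k^2+m^{1+o(1)}$ and depth $\tilde O(n/k)$. Parametric search [11] adds $\tilde O(m)$ time per parallel step. The choice $k=m^{1/3}$ gives the bound shown.

**Table 3.** Bounds for MCPEP.

| Method | Costs | Operations | Type |
|---|---|---|---|
| Secant-Newton [15] | linear | as for the discrete Newton method | deterministic |
| Accelerated Newton [7] | linear | $O(m\log m\,(m+n\log n))$ | deterministic |
| Parametric search [11] with [8] | fixed degree | $m^{2/3}n^{1+o(1)}$ | deterministic |
| Algorithm 3 | fixed degree | $m(\log m)^{O(\log\log m)}$ | randomized, expected |

The gain over the third row is a factor $n^{2/3-o(1)}$ when $m=O(n)$, and $n^{1/3-o(1)}$ when $m=\Theta(n^2)$. These are asymptotic comparisons, and Algorithm 3 has not been tested experimentally. For fixed costs alone, Phase I suffices, and no improvement over [15] is claimed. For small integer data, ordinary bisection remains preferable, although its running time grows with the length of the numbers.

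## 5. Conclusions

This paper gave an exact randomized algorithm for maximum capacity path expansion with nondecreasing, left-continuous, piecewise polynomial costs of fixed degree. Its expected number of operations exceeds the input size $N$ by a factor $(\log N)^{O(\log\log N)}$, whatever the magnitudes of the data. The exponent $O(\log\log N)$ is the depth of the recursion, each level of which costs a polylogarithmic factor.

Two questions remain. The first is whether the whole overhead can be made polylogarithmic. The second is whether the same bound can be reached deterministically.
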